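# Lower Bounds and a Barrier for Data-Driven Tuning of Gaussian Graph Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven algorithm design chooses the parameters of an algorithm from past problem instances. Balcan, Nguyen and Sharma bounded the number of instances needed when performance has a Pfaffian piecewise structure, and they asked for lower bounds. One of their applications is harmonic semi-supervised learning on $n$ points, with a Gaussian kernel built from $L$ distance functions. There they bound the pseudo-dimension by $O(n^4L^2)$.

We show that the harmonic method can simulate arbitrary algebraic branching programs, already for points in $\mathbb R^4$. This gives an unconditional lower bound of $\Omega(L\log^2 n)$. For data with $B$-bit coordinates it gives the tight bound $\Theta(LB)$, whenever $L\ge2$ and $\log(nL)\le B\le\log^2 n$.

The simulation also explains why the gap for real-valued data is hard to close. An upper bound of $n^{o(1)}$ for a single bandwidth would prove the Mulmuley–Sohoni conjecture on the permanent. A polylogarithmic upper bound would prove that the $k\times k$ permanent needs arithmetic circuits of size $2^{k^{\Omega(1)}}$.

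## 1 Introduction

*Data-driven algorithm design* (Gupta and Roughgarden, 2016) treats parameter selection as a learning problem. For example, a laboratory may repeatedly classify partially labeled batches of images by propagating labels through a similarity graph. It can use earlier batches to choose the kernel that defines the graph. The statistical question is how many batches it needs.

Balcan, Nguyen and Sharma (2024), henceforth BNS, answer such questions from above with their Pfaffian GJ framework. For the harmonic method of Zhu, Ghahramani and Lafferty (2003), they prove a pseudo-dimension bound of $O(n^4L^2)$. One might hope to reduce this to $O(L\log n)$. The method only solves a linear system, and several other label propagation parameters have pseudo-dimension $\Theta(\log n)$ (Du, Huang and Sharma, 2025). We show that $O(L\log n)$ is false, and that any subpolynomial bound would settle a central problem in algebraic complexity.

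**Technical formulation.** On a fixed instance, each prediction of the harmonic method is the sign of a determinant whose entries are sums of exponentials in the parameters. Large pseudo-dimension requires this sign to change many times. The determinant looks very restricted. Its matrix comes from a graph Laplacian, the edge weights carry no free coefficients, and the exponents are squared Euclidean distances. We prove that these restrictions cost only a polynomial increase in size.

**Overview of the simulation.** We draw a directed acyclic graph in the face-centered cubic lattice and put an unlabeled point at each lattice point of the drawing. Beside each one we place two oppositely labeled points, which pull its score towards $1/2$. The remaining deviation from $1/2$ is a sum over walks. When the lattice spacing is large, the dominant walks are exactly the directed paths of the graph. The positions of the labeled points set the weights of these paths.

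**Contributions.**

- We prove the simulation theorem (Theorem 4.2) and extend it to branching programs with arbitrary real coefficients (Corollary 4.4).
- We prove that the pseudo-dimension is $\Omega(L\log^2n)$, and that every learner needs $\Omega(L\log^2 n/\epsilon^2)$ instances (Theorem 5.3).
- We determine the sample complexity for $B$-bit data, namely $\Theta(LB/\epsilon^2)$, in the range stated in the abstract (Theorem 5.4).
- We prove that upper bounds for tuning one bandwidth imply lower bounds for the permanent (Theorem 6.1). In the other direction, a linear lower bound would give far stronger counterexamples to the real $\tau$-conjecture than the recent disproof does (Proposition 6.2).

We do not determine the pseudo-dimension for unrestricted real data.

## 2 Related work

**Data-driven semi-supervised learning.** Balcan and Sharma (2021) introduced the problem of learning the graph from instances. For one Gaussian bandwidth they state a pseudo-dimension of $\Theta(n)$, and they give the lower bound proof for min-cut labeling. We know of no earlier proof of a superlogarithmic lower bound for the harmonic method. Proposition 6.2 shows that extending their linear bound to this method would require a new result on real roots.

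**Lower bounds for data-driven algorithm design.** Nguyen and Nguyen (2026) give tight bounds for tuning with structured losses, and Sharma (2026) gives lower bounds for tuning gradient descent. Bickerton et al. (2026) study the sharpness of Khovanskii's bound, on which the BNS framework rests. These results concern other function classes and do not transfer to a fixed algorithm such as the harmonic method.

**Parametric shortest paths.** Carstensen (1983) constructed graphs whose shortest path changes $n^{\Omega(\log n)}$ times as one parameter varies. Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019) achieve this with $O(\log^3n)$-bit weights. Lemma 5.1 uses their doubling recursion. We write it in closed form and reduce the weights to $O(\log^2n)$ bits, which is what makes Theorem 5.4 tight.

**Real roots and circuit lower bounds.** The idea of deriving lower bounds for the permanent from bounds on real roots is due to Koiran (2011), building on work of Shub, Smale and Bürgisser. Hard polynomials with quadratic exponents, like the one in Section 6, appear in Koiran, Portier, Tavenas and Thomassé (2015). Hrubeš and Yehudayoff (2021) connect this subject to parametric shortest paths. Koiran's real $\tau$-conjecture was recently refuted (arXiv:2612.49731), and none of our results assumes it. Our contribution is the reduction from these algebraic questions to a standard learning algorithm.

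## 3 Preliminaries

**The harmonic method and its utility function class.** A data point $v=(v^{(1)},\dots,v^{(L)})$ has $L$ views, each in $\mathbb R^4$. The distance functions are $\delta_l(u,v)=\|u^{(l)}-v^{(l)}\|^2$. An instance $P$ consists of at most $n$ distinct points with binary labels. At least one label is revealed and at least one is hidden. Points with hidden labels are called unlabeled.

BNS tune a bandwidth $\sigma$ and a vector $\beta$ in the probability simplex. We use the equivalent parameter $\theta=\beta/\sigma^2\in\mathbb R_{\ge0}^L\setminus\{0\}$, so the edge weights are
$$w(u,v)=\exp\Big(-\sum_l\theta_l\,\delta_l(u,v)\Big).$$
Set $g=1$ at points with revealed label 1, and $g=-1$ at points with revealed label 0. Extend $g$ to the unlabeled points by the unique solution of
$$\Big(\sum_{u\ne v}w(u,v)\Big)g(v)=\sum_{u\ne v}w(u,v)\,g(u).\tag{1}$$
The usual soft label is $(1+g)/2$, so the prediction at $v$ is 1 exactly when $g(v)\ge0$. The utility $u_\theta(P)$ is the fraction of hidden labels predicted correctly.

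Write $\mathcal G_{n,L}=\{u_\theta\}$. Let $\mathcal G^B_{n,L}$ be its restriction to instances with integer coordinates of absolute value at most $2^B$.

The matrix of (1) is positive definite. By Cramer's rule, $g(v)$ therefore has the sign of a determinant $R_v$ of order at most $n$, each entry of which is a signed sum of at most $n$ edge weights.

**Statistical learning.** The pseudo-dimension, written Pdim, is the largest $D$ for which there are instances $P_1,\dots,P_D$ and thresholds $r_i$ such that the comparisons $u_\theta(P_i)\ge r_i$ realize all $2^D$ patterns.

A learner sees i.i.d. instances, including their hidden labels, and outputs a parameter. The sample complexity is the least number of instances with which some learner has expected utility within $\epsilon$ of the best parameter, for every distribution. It is $O(\mathrm{Pdim}/\epsilon^2)$ by standard uniform convergence. For lower bounds we use a stronger form of shattering.

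**Definition 3.1 (Robust shattering).** Instances $P_1,\dots,P_D$ are *robustly shattered* if for every $\xi\in\{\pm1\}^D$ some $\theta$ satisfies $\xi_i\,(u_\theta(P_i)-\tfrac12)\ge0.4$ for all $i$.

**Lemma 3.2.** If one of the classes above robustly shatters $D$ instances, then its pseudo-dimension is at least $D$. Its sample complexity is at least $D/(1000\epsilon^2)$ for every $0<\epsilon\le1/20$.

The proof is a standard application of Assouad's method and appears in Appendix A.

## 4 A simulation framework for the harmonic method

### 4.1 Signed networks

**Definition 4.1 (Signed network).** A *signed network* is a directed graph on vertices $1,\dots,s$, with $s\ge3$ and no parallel edges. Every edge $(i,j)$ has $i<j$ and $i\le s-2$. Each edge $e$ carries a vector $a_e\in\mathbb R^L_{\ge0}$. Writing $a(\pi)=\sum_{e\in\pi}a_e$ for a directed path $\pi$, the network computes
$$F(\theta)=\sum_{\pi:\,1\to s}e^{\langle\theta,a(\pi)\rangle}-\sum_{\pi:\,1\to s-1}e^{\langle\theta,a(\pi)\rangle}.$$

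**Example.** Take $s=3$, $a_{(1,3)}=(1,0)$ and $a_{(1,2)}=(0,1)$. Then $F(\theta)=e^{\theta_1}-e^{\theta_2}$.

### 4.2 The simulation theorem

**Theorem 4.2.** There is an absolute integer constant $C_0$ with the following property. Consider a signed network with $s$ vertices, whose edge vectors have entries at most $A$. Put $n_0=C_0s^3$. For every $\rho\ge1$ there is an instance $P$ with at most $n_0$ points such that
$$\operatorname{sign}(F(\theta))\,\big(u_\theta(P)-\tfrac12\big)\ge0.4$$
whenever $\sum_l\theta_l\ge1$, $F(\theta)\ne0$, and
$$\rho^2\ge n_0(A+4)+\max\{0,-\ln|F(\theta)|\}.\tag{2}$$
If $\rho$ is an integer and all entries of the edge vectors are multiples of 8, then the coordinates of $P$ are integers of absolute value at most $2n_0\rho+A+1$.

*Proof.* **Technical overview.** We first turn the paths of the network into monotone lattice paths. We then skew the lattice so that every step other than a forward unit step is penalized. After rescaling, (1) becomes a small perturbation of a triangular system that sums over monotone paths.

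**Proof details.**

*Step 1: drawing the network.* Draw each edge $(i,j)$ in $\mathbb R^3$ with three legs:
$$(i,i,i)\to(j,i,i)\to(j,j,i)\to(j,j,j).$$
Also draw a segment from $(s-1,s-1,s-1)$ to $(s+2,s-1,s-1)$.

First legs leaving $i$ lie on the line $\{(x,i,i)\}$. Third legs entering $j$ lie on the line $\{(j,j,z)\}$. Two such lines meet only if $i=j$, and then only at $(i,i,i)$. An interior point $(x,y,z)$ of a second leg has $x>y>z$, so it lies on none of these lines, and it determines its edge as $(z,x)$.

Consequently, a route that leaves $(i,i,i)$, for $i\le s-2$, and never decreases a coordinate can turn only into the second leg of some edge $(i,j)$. It is then forced to reach $(j,j,j)$.

Scale the drawing by 4. Let $\Gamma_0$ consist of its integer points, together with the root $o=(4,4,4)$ and the terminals
$$p_+=4(s,s,s),\qquad p_-=4(s+2,s-1,s-1).$$
Scaling prevents accidental adjacencies. If two points of $\Gamma_0$ differ by a coordinate vector $e_c$, then one of them has $c$-th coordinate not divisible by 4. That point is interior to a drawn segment parallel to $e_c$, and the other point lies on the same segment.

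Call a path *monotone* if each step adds one of $e_1,e_2,e_3$. We have shown that monotone paths in $\Gamma_0$ from $o$ to $p_+$ correspond bijectively to network paths from 1 to $s$. The same holds for $p_-$ and $s-1$.

Form $\Gamma$ by adding a *tail* of points $o-ke_1$, for $1\le k\le9|\Gamma_0|$. Since $|\Gamma_0|=O(s^3)$, we can choose $C_0$ so that $n_0$ bounds both $3|\Gamma|$ and the absolute values of all coordinates in $\Gamma$. Let $U=\Gamma\setminus\{p_+,p_-\}$, and put
$$r(v)=12s-v_1-v_2-v_3.$$
Both terminals have $r=0$. A monotone path from $v$ to a terminal thus contains exactly $r(v)$ points of $U$.

Let $\mathbf 1\in\mathbb R^L$ be the all-ones vector. For each edge $e$, choose three interior integer points of its second leg. Give them vectors $b_v\ge\mathbf 1$ whose sum is $a_e+3\cdot\mathbf 1$. Set $b_v=\mathbf 1$ at all other points of $U$. Every entry of every $b_v$ is at most $A+1$.

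If the entries of $a_e$ are multiples of 8, choose the entries of these three vectors to be perfect squares. This is possible because every positive integer congruent to 3 modulo 8 is a sum of three odd squares, by the three-square theorem.

*Step 2: the instance.* Define the injective map
$$\Phi(z)=\rho\,(z_2+z_3,\;z_1+z_3,\;z_1+z_2).$$
Represent $v\in\Gamma$ by the data point all of whose views equal $(\Phi(v),0)$. Reveal label 1 at $p_+$ and label 0 at $p_-$. The points of $U$ are unlabeled, with hidden label 1.

For each $v\in U$, add two *anchors* $v^+$ and $v^-$, with revealed labels 1 and 0. Their $l$-th views are $(\Phi(v),\pm\sqrt{b_{v,l}})$. The claims about the number of points and their coordinates follow.

*Step 3: rescaling the equations.* Put $T=\sum_l\theta_l$ and $\eta=e^{-2T\rho^2}$. For $z\in\mathbb Z^3$ with coordinate sum $k$, we have $\|\Phi(z)\|^2=\rho^2(\|z\|^2+k^2)$. The integer $\|z\|^2+k^2$ is even.

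For distinct $u,v\in\Gamma$, take $z=u-v$, so that $k=r(v)-r(u)$. Then
$$w(u,v)=\eta^{(\|z\|^2+k^2)/2}\le\eta,\qquad w(u,v)\,\eta^{r(u)-r(v)}=\eta^{(\|z\|^2-1+(k-1)^2)/2}.\tag{3}$$
The last exponent is a nonnegative integer. It vanishes exactly when $z\in\{e_1,e_2,e_3\}$.

Fix $v\in U$. On the right side of (1), every pair $u^+,u^-$ cancels, because both anchors have the same weight to $v$. On the left side, the anchors of $v$ contribute $2e^{-\langle\theta,b_v\rangle}$ to the sum, and every other point contributes at most $\eta$.

Set $G(v)=\eta^{-r(v)}g(v)$. By (3), the vector $G\in\mathbb R^U$ satisfies
$$(M+E)\,G=\chi+\chi',\qquad \|E\|\le2n_0\eta,\qquad\|\chi'\|\le2\eta.$$
Here and below, the norms are the sup norm and its operator norm, and $M$ and $\chi$ are as follows.

- $M_{vv}=2e^{-\langle\theta,b_v\rangle}$, and $M_{vu}=-1$ if $u-v\in\{e_1,e_2,e_3\}$. All other entries are zero.
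- $\chi_v=\pm1$ if $p_\pm-v\in\{e_1,e_2,e_3\}$. All other entries are zero.

*Step 4: solving the system.* The matrix $M$ is triangular when points are ordered by $r$. The entry $(M^{-1})_{vu}$ is the sum, over monotone paths from $v$ to $u$, of the product of $e^{\langle\theta,b_x\rangle}/2$ over all points $x$ on the path. Hence
$$\|M^{-1}\|\le\sum_{k=1}^{n_0}\big(\tfrac32e^{T(A+1)}\big)^k\le\Lambda:=\big(3e^{T(A+1)}\big)^{n_0}.$$
Let $G_0=M^{-1}\chi$. By Step 1, every tail point $v$ satisfies
$$G_0(v)=(e^T/2)^{r(v)}F(\theta).$$
Since $F(\theta)\ne0$, some monotone path joins $v$ to a terminal, so $r(v)\le n_0$. Thus $G_0(v)$ has the sign of $F(\theta)$ and magnitude at least $2^{-n_0}|F(\theta)|$.

Condition (2) and $T\ge1$ give
$$8n_0\eta\Lambda^2\le8n_0(9e^{-6})^{n_0}\min\{1,|F(\theta)|\}<2^{-n_0}\min\{1,|F(\theta)|\}.$$
In particular, $\Lambda\|E\|\le1/2$. From $G-G_0=M^{-1}(\chi'-EG)$ and $\|G_0\|\le\Lambda$, we obtain
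$$\|G-G_0\|\le2\Lambda(2\eta+2n_0\eta\Lambda)\le8n_0\eta\Lambda^2<2^{-n_0}|F(\theta)|.$$
So $g$ has the sign of $F(\theta)$ on the whole tail. The tail makes up at least nine tenths of $U$, which proves the theorem. ∎

### 4.3 Branching programs with real coefficients

A Gaussian kernel has no multiplicative coefficients. We recover them as differences of nearby exponentials.

**Definition 4.3 (Exponential program).** An *exponential program* is a layered directed graph without parallel edges. Its edges join consecutive layers, its first layer is a single source, and its last layer is a single sink. Each edge has a label $c\,e^{\lambda t}$ with $c,\lambda\in\mathbb R$. The program computes the sum, over source–sink paths, of the product of the labels.

**Corollary 4.4.** Let $F_1,\dots,F_D$ be computed by exponential programs with at most $s$ vertices each. Suppose that their signs realize every pattern in $\{\pm1\}^D$ at some $t\ge1$. Then $\mathcal G_{n,L}$ robustly shatters $LD$ instances, for every $L\ge1$ and $n\ge8C_0s^3$.

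*Proof.* Let $\mathcal T\subset[1,\infty)$ be a finite set on which all patterns occur and no $F_i$ vanishes. The $LD$ functions $F_i(\theta_l)$ realize all sign patterns on $\mathcal T^L$. Fix $i$ and $l$.

In the program for $F_i$, replace each label $ce^{\lambda t}$ by
$$e^{(\lambda+\mu+\kappa c)t}-e^{(\lambda+\mu)t}=\kappa te^{\mu t}\,\big(c+O(\kappa)\big)e^{\lambda t}.$$
Choose one $\mu$ for which all these exponents are nonnegative when $0<\kappa\le1$. All source–sink paths have the same length, so the factors $\kappa te^{\mu t}$ multiply the whole sum by a positive number. For small $\kappa$, the new function has the sign of $F_i$ throughout $\mathcal T$.

Now split each vertex $v$ into $(v,+)$ and $(v,-)$. Replace each edge $(u,v)$ by four edges:

- $(u,\pm)\to(v,\pm)$, with exponent $\lambda+\mu+\kappa c$;
- $(u,\pm)\to(v,\mp)$, with exponent $\lambda+\mu$.

Put these exponents in coordinate $l$ of the edge vectors, with zeros elsewhere, and delete the negative copy of the source. The result is a signed network with fewer than $2s$ vertices. Its function has the sign of $F_i(\theta_l)$ on $\mathcal T^L$. Apply Theorem 4.2 with $\rho$ large enough for this finite set. ∎

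## 5 Lower bounds for data-driven graph-based semi-supervised learning

### 5.1 Reading digits with shortest paths

Fix $m\ge1$, and put $W=2^m$, $Z=4W$ and $K=48W^4$. Encode $x\in\{0,\dots,W-1\}^m$, which contains $m^2$ bits, by the number
$$\tau(x)=\sum_{i=1}^m x_iZ^{-i}.$$

Fix $1\le J\le m$ and consider positions $k=1,\dots,2^J-1$. The *level* $\ell(k)$ is the largest $j$ such that $2^{j-1}$ divides $k$. For $J=3$ the levels are $1,2,1,3,1,2,1$.

For a sequence $y\in\{0,\dots,W-1\}^{2^J-1}$, write $h_k=y_1+\dots+y_k$. For a position $k$ of level $j$, define
$$E_k(y;\tau)=-\tau y_k+\tfrac12Z^{-j}y_k^2+\sum_{i=1}^{j-1}Z^{-i}\big(h_{k+2^{i-1}}\,y_{k+2^{i-1}}-h_{k-2^{i-1}}\,y_{k-2^{i-1}}\big).$$
All indices are in range because $2^{j-1}\le k\le2^J-2^{j-1}$. The cost of $y$ is
$$C_J(y;\tau)=\sum_kK^{m-\ell(k)}E_k(y;\tau).$$

**Lemma 5.1.** Let $\tau=\tau(x)$ and $y^*_k=x_{\ell(k)}$. Every $y\ne y^*$ satisfies
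$$C_J(y;\tau)\ge C_J(y^*;\tau)+Z^{-m}/8.$$

*Proof.* Let $i_0$ be the smallest level at which $y$ and $y^*$ differ. Write
$$\tau-\sum_{i<i_0}x_iZ^{-i}=Z^{-i_0}(x_{i_0}+\zeta),\qquad0\le\zeta\le\frac{W-1}{Z-1}\le\frac14.$$

Consider a position $k$ of level $j$, and let $i<\min\{j,i_0\}$. Every position $k'$ with $0<|k'-k|\le2^{i-1}$ has level at most $i$, and the two extreme ones have level exactly $i$. The two sequences agree at all these positions. For both sequences, the $i$-th summand of $E_k$ is therefore $Z^{-i}x_i$ times the sum of the $k$-th entry and a common constant.

Put $d=y_k-x_j$ and $\Delta_k=E_k(y;\tau)-E_k(y^*;\tau)$. There are three cases.

- If $j<i_0$, then $d=0$ and $\Delta_k=0$.
- If $j=i_0$, then $\Delta_k=Z^{-i_0}(d^2/2-\zeta d)$. This is zero for $d=0$ and at least $Z^{-i_0}/4$ otherwise. At least one position of this level has $d\ne0$.
- If $j>i_0$, the term $-\tau y_k$ and the summands with $i<i_0$ together contribute $-Z^{-i_0}(x_{i_0}+\zeta)d$. This has magnitude at most $W^2Z^{-i_0}$, and so does the change in the quadratic term. Each product $h_{k'}y_{k'}$ lies in $[0,W^3]$, so the remaining summands contribute at most $2W^3\sum_{i\ge i_0}Z^{-i}$ in magnitude. Hence $|\Delta_k|\le6W^3Z^{-i_0}$.

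There are fewer than $W$ positions. Summing over them gives
$$C_J(y;\tau)-C_J(y^*;\tau)\ge K^{m-i_0}Z^{-i_0}\Big(\frac14-\frac{6W^4}{K}\Big)\ge\frac{Z^{-m}}8.\qquad∎$$

We next express this cost as a path length. Let $H_J$ be the layered graph with vertices $(k,h)$, where $0\le k<2^J$ and $0\le h\le k(W-1)$. Its edges are $(k-1,h)\to(k,h+y)$ for $0\le y<W$. It has at most $W^3$ vertices, and its paths from $(0,0)$ to the last layer correspond to the sequences $y$.

Each term of $C_J$ depends on the pair $(h_k,y_k)$ at one position, and hence on one edge of the path. Collecting terms gives
$$16Z^m\,C_J(y;\tau)=\sum_{e\in y}(\alpha_e-\tau\gamma_e).$$
The integers $\alpha_e,\gamma_e$ are multiples of 8, and $\gamma_e\ge0$. Their magnitudes are $O(Z^mK^mW^3)=2^{O(m^2)}$.

For $0\le q<m$, let $\psi_q(y)$ be $+1$ if bit $q$ of the final sum $h_{2^J-1}$ is one, and $-1$ otherwise. Define
$$F_{J,q}(\tau)=\sum_y\psi_q(y)\prod_{e\in y}e^{-W^2(\alpha_e-\tau\gamma_e)}.$$

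**Lemma 5.2.** At $\tau=\tau(x)$, the term of $y^*$ in $F_{J,q}$ has at least twice the total magnitude of all other terms. As $x$ varies, the $m^2$ functions $F_{J,q}$ realize every sign pattern.

*Proof.* By Lemma 5.1, each other term is smaller by a factor of at least $e^{2W^2}$. There are at most $W^W\le e^{W^2}$ terms. This proves the first claim.

The sign of $F_{J,q}(\tau(x))$ thus records bit $q$ of
$$S_J(x)=\sum_ky^*_k=x_J+\sum_{i<J}2^{J-i}x_i.$$
The map $x\mapsto(S_1(x),\dots,S_m(x))\bmod W$ is triangular with unit diagonal, so it is a bijection. Hence these $m^2$ bits take all possible values. ∎

### 5.2 A lower bound for every number of distance functions

**Theorem 5.3.** For all $L\ge1$ and all $n$ above an absolute constant,
$$\mathrm{Pdim}(\mathcal G_{n,L})=\Omega(L\log^2n).$$
For $\epsilon\le1/20$, the sample complexity is $\Omega(L\log^2n/\epsilon^2)$.

*Proof.* Label each edge $e$ of $H_J$ by $e^{-W^2(\alpha_e+\gamma_e)}e^{W^2\gamma_et}$. Join the last layer to a new sink, with labels $\pm1$ according to bit $q$. This exponential program computes $F_{J,q}(t-1)$ and has at most $W^3+1$ vertices.

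By Lemma 5.2, these $m^2$ programs realize all sign patterns at the values $t=1+\tau(x)\ge1$. Choose the largest $m$ with $8C_0(2^{3m}+1)^3\le n$, so that $m=\Theta(\log n)$. Corollary 4.4 gives $Lm^2$ robustly shattered instances, and Lemma 3.2 applies. ∎

**Remark.** The theorem extends to several variants of the model.

- With one bandwidth per coordinate of $\mathbb R^p$, where $p\ge4$, tying the bandwidths in groups of four gives $\Omega(p\log^2n)$.
- Adding a large constant to all distances between distinct points turns each $\delta_l$ into a metric on the instance. This leaves (1) unchanged.
- With arbitrary distance tables, four labeled points suffice. Replace all anchors by two oppositely labeled points whose distance vector to each $v\in U$ is $b_v$. Steps 3 and 4 of Theorem 4.2 are unchanged.

### 5.3 Special case: data of bounded precision

**Theorem 5.4.** For $L\ge2$, and for $n$ and $B$ above an absolute constant,
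$$\Omega\big(L\min\{B,\log^2n\}\big)\le\mathrm{Pdim}(\mathcal G^B_{n,L})\le O\big(L(B+\log(nL))\big).$$
If $\log(nL)\le B\le\log^2n$, then the pseudo-dimension is $\Theta(LB)$, and the sample complexity for $\epsilon\le1/20$ is $\Theta(LB/\epsilon^2)$.

*Proof.* **Technical overview.** The differences used in Corollary 4.4 require high precision. We avoid them by letting a second parameter supply the coefficients. The upper bound is a routine change of variables, used for sigmoid networks by Bartlett and Williamson (1996).

**Proof details.** *Lower bound.* Let $\mu=2^{O(m^2)}$ be a multiple of 8 that bounds every $|\alpha_e|$. Fix $J$, $q$ and $1\le l\le\lfloor L/2\rfloor$. Give each edge $e$ of $H_J$ the entries $\mu-\alpha_e$ and $\gamma_e$ in coordinates $2l-1$ and $2l$, with zeros elsewhere. Join each vertex of the last layer to one of two sinks according to bit $q$, using the zero vector.

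Choose a vector $x^{(l)}$ for each $l$, and set
$$(\theta_{2l-1},\theta_{2l})=W^2\,\big(1,\tau(x^{(l)})\big).$$
If $L$ is odd, set $\theta_L=0$. The signed network above then evaluates to a positive multiple of $F_{J,q}(\tau(x^{(l)}))$. By Lemma 5.2, these $\lfloor L/2\rfloor m^2$ networks realize all sign patterns. Every path has weight at least 1, so the same lemma gives $|F(\theta)|\ge1/2$.

Apply Theorem 4.2 with $n_0=2^{O(m)}$, $A=2^{O(m^2)}$ and $\rho=\lceil\sqrt{n_0(A+4)+1}\,\rceil$. The instances have $2^{O(m)}$ points and $O(m^2)$-bit integer coordinates. We may therefore take $m^2=\Theta(\min\{B,\log^2n\})$ and apply Lemma 3.2.

*Upper bound.* Put $X_l=e^{-\theta_l}$. Each edge weight is a monomial in $X_1,\dots,X_L$ of degree at most $L2^{2B+4}$. Hence each $R_v$ is a polynomial of degree at most $\Delta=nL2^{2B+4}$.

The utilities of $D$ instances are determined by the signs of at most $nD$ such polynomials. For $nD\ge L$, Warren's bound allows at most $(8e\Delta nD/L)^L$ sign patterns, zeros included (Goldberg and Jerrum, 1995). Shattering requires this to be at least $2^D$, so $D=O(L\log(\Delta n))$. ∎

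## 6 Barriers to closing the remaining gap

### 6.1 Upper bounds imply lower bounds for the permanent

Let $p(n)=\mathrm{Pdim}(\mathcal G_{n,1})$. This is the pseudo-dimension of tuning the ordinary Gaussian bandwidth on $n$ points of $\mathbb R^4$.

The *border determinantal complexity* $\overline{\mathrm{dc}}(\mathrm{per}_k)$ is the least $d$ such that the $k\times k$ permanent is a coefficientwise limit of $d\times d$ determinants with complex affine-linear entries. Mulmuley and Sohoni (2001) conjectured that it is not polynomially bounded. The best lower bound we know is $\Omega(k^3)$ (OpenAI, 2026).

We use three classical facts.

1. Every family in VNP over $\mathbb Q$ arises from permanents of polynomial order by substituting variables and constants (Valiant, 1979).
2. The $d\times d$ determinant is the sum of the path products of a layered graph with $O(d)$ layers and $O(d^3)$ vertices. Up to sign, each edge label is 1 or a matrix entry (Mahajan and Vinay, 1997).
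3. A polynomial of degree $k\ge2$ with an arithmetic circuit of size $S$ is a determinant of order $2^{O(\log k\,\log(Sk))}$ with affine-linear entries (Valiant, Skyum, Berkowitz and Rackoff, 1983; Valiant, 1979).

**Theorem 6.1.** There is an absolute integer constant $C$ such that, for all large $k$,
$$p\big(\overline{\mathrm{dc}}(\mathrm{per}_k)^{C}\big)\ge\lfloor k^{1/C}\rfloor.$$
Consequently:

- (a) If $p(n)=O(n^\gamma)$ for some $\gamma>0$, then $\overline{\mathrm{dc}}(\mathrm{per}_k)=\Omega(k^{1/(C^2\gamma)})$.
- (b) If $p(n)=n^{o(1)}$, then the Mulmuley–Sohoni conjecture holds.
- (c) If $p(n)=(\log n)^{O(1)}$, then the permanent needs arithmetic circuits of size $2^{k^{\Omega(1)}}$ over $\mathbb C$. In particular, $\mathrm{VP}\ne\mathrm{VNP}$.

*Proof.* **Technical overview.** A permanent of order $\mathrm{poly}(m)$ can read $m$ bits from one real number. Shattering involves only finitely many strict inequalities, so a sufficiently close determinant reads the same bits. The harmonic method can simulate that determinant.

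**Proof details.** Consider
$$Q_m(z)=\sum_{x\in\{0,1\}^m}\ \prod_{i\le j}\big(1+x_ix_j(z_{ij}-1)\big)=\sum_{x\in\{0,1\}^m}\ \prod_{i\le j}z_{ij}^{x_ix_j}.$$
The first expression shows that this family is in VNP. By fact 1, and by padding with an identity block, there is a constant $C_1\ge1$ such that $Q_m$ is a substitution instance of $\mathrm{per}_k$ for $m=\lfloor k^{1/C_1}\rfloor$ and all large $k$.

Fix $q\in\{1,\dots,m\}$ and substitute
$$z_{ij}=e^{-2^{i+j}}\quad(i<j),\qquad z_{ii}=\pm\, e^{2^{i+1}(t-1)-2^{2i-1}},$$
with the minus sign only for $i=q$. Writing $N(x)=\sum_i2^{i-1}x_i$, we obtain
$$F_q(t)=e^{2(t-1)^2}\sum_x(-1)^{x_q}\,e^{-2(N(x)-(t-1))^2}.$$
At $t=1+N(x^*)$, the summand of $x^*$ has magnitude 1. The other summands total at most $2\sum_{j\ge1}e^{-2j^2}<1$. So $F_q(t)$ has sign $(-1)^{x^*_q}$, and $F_1,\dots,F_m$ realize all sign patterns on $t\in\{1,\dots,2^m\}$.

Let $d=\overline{\mathrm{dc}}(\mathrm{per}_k)$. Comparing degrees gives $d\ge k$. The values $F_q(t)$ above are finitely many nonzero real values of $\mathrm{per}_k$. Hence some $d\times d$ determinant with affine-linear entries has a real part with the same signs at the same inputs.

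After the substitution for $q$, each entry of its matrix is a sum of at most $k^2+1$ terms $ce^{\lambda t}$, with $c\in\mathbb C$ and $\lambda\in\mathbb R$. Take the graph from fact 2 and replace each edge by parallel two-edge paths, one for each term of its label.

To take the real part, split each vertex into a real and an imaginary copy. Replace each coefficient $c$ by the real $2\times2$ matrix of multiplication by $c$. Keep only the real copies of the source and the sink.

This gives $m$ exponential programs with $d^{O(1)}$ vertices that realize all sign patterns. By Corollary 4.4, $p(d^{C})\ge m$ for a large enough constant $C\ge C_1$.

Claims (a) and (b) follow directly. For (c), suppose that $\mathrm{per}_k$ has a circuit of size $S$. Fact 3 gives $\lfloor k^{1/C}\rfloor\le(\log k\,\log(Sk))^{O(1)}$, so $\log S\ge k^{\Omega(1)}$. ∎

### 6.2 Lower bounds imply polynomials with many real roots

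Say that a univariate polynomial has *sparse-product size* at most $S$ if it is a sum of at most $S$ products, each of at most $S$ polynomials with at most $S$ monomials.

**Proposition 6.2.** Let $L=1$, with any distance function. If $D\ge1$ instances with at most $n$ points are shattered, then some nonzero real polynomial of sparse-product size $2^{O(\sqrt n\log n)}$ has at least $(2^D-1)/(Dn)$ distinct positive roots.

*Proof.* Sort the $2^D$ parameters that witness the shattering. Between consecutive ones, at least one of the at most $Dn$ predictions changes. So for some point $v$, the truth value of $R_v\ge0$ changes at least $(2^D-1)/(Dn)$ times.

Add a small positive constant to $R_v$ to make these sign changes strict. They persist when the distances are rounded to nearby nonnegative rationals with a common denominator $q$. The resulting function is a polynomial in $X=e^{-\theta/q}$ with the required number of positive roots.

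Apply fact 2 to $R_v$, and cut the graph into $O(\sqrt n)$ blocks of $O(\sqrt n)$ layers. There are $n^{O(\sqrt n)}$ ways to choose a vertex in each cut layer. Each choice contributes a product of one polynomial per block, and each of these polynomials has $n^{O(\sqrt n)}$ monomials. The added constant is one more product. ∎

A linear lower bound for the harmonic method would thus yield $2^{\Omega(n)}$ roots at size $2^{O(\sqrt n\log n)}$. The recent disproof of the real $\tau$-conjecture obtains $2^n-1$ roots at size $2^{O(n/(\log n)^{1/4})}$ (arXiv:2612.49731, Corollary 5.2).

## 7 Conclusion and future directions

The BNS bound for harmonic semi-supervised learning cannot be improved below $L\log^2n$. For data with about $\log^2n$ bits per coordinate and $2\le L\le n$, this is the correct order. For real data, an improvement to $n^{o(1)}$ would prove a superpolynomial lower bound for the permanent.

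Three questions remain.

- Is $p(n)=\omega(\log^2n)$? Parametric shortest paths have only $n^{O(\log n)}$ pieces, by a theorem of Gusfield (see Gajjar and Radhakrishnan, 2019), so a different mechanism would be needed. Corollary 4.4 would transfer any such construction.
- Can the factor $L^2$ in the BNS bound be reduced to $L$ for real data? Our barrier concerns only the dependence on $n$.
- Does Theorem 5.3 hold with constantly many labels and constant dimension at the same time? Our Euclidean instances use many labeled points in exact symmetry, and their soft labels are extremely close to $1/2$.

## References

- M.-F. Balcan, A. T. Nguyen and D. Sharma. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367, 2024.
- M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. NeurIPS, 2021.
- P. Bartlett and R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. Neural Computation, 1996.
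- T. Bickerton, J. Harrison, O. Hornakova, D. Le-Mar, A. Natarajan and N. Potter. Parameterwise sharpness of Khovanskii's Bezout-type bound for Pfaffian functions. arXiv:2606.24373, 2026.
- P. Carstensen. The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, University of Michigan, 1983.
- *A disproof of the τ-conjecture for Newton polygons.* arXiv:2612.49731.
- A. Y. Du, E. Huang and D. Sharma. Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees. UAI, 2025.
- K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. FOCS, 2019.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. ITCS, 2016.
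- P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. CCC, 2021.
- P. Koiran. Shallow circuits with high-powered inputs. ICS, 2011.
- P. Koiran, N. Portier, S. Tavenas and S. Thomassé. A τ-conjecture for Newton polygons. Foundations of Computational Mathematics, 2015.
- M. Mahajan and V. Vinay. Determinant: combinatorics, algorithms, and complexity. Chicago Journal of Theoretical Computer Science, 1997.
- K. Mulmuley and P. Shah. A lower bound for the shortest path problem. Journal of Computer and System Sciences, 2001.
- K. Mulmuley and M. Sohoni. Geometric complexity theory I. SIAM Journal on Computing, 2001.
- A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.
- OpenAI. A cubic lower bound for border determinantal complexity of the permanent. Preprint, github.com/openai/math, 2026.
- D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
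- L. Valiant. Completeness classes in algebra. STOC, 1979.
- L. Valiant, S. Skyum, S. Berkowitz and C. Rackoff. Fast parallel computation of polynomials using few processors. SIAM Journal on Computing, 1983.
- X. Zhu, Z. Ghahramani and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML, 2003.

## Appendix A. Omitted proof from Section 3

*Proof of Lemma 3.2.* Thresholds equal to $1/2$ give the pseudo-dimension bound.

Let $\bar P_i$ be $P_i$ with all hidden labels flipped, so that $u_\theta(\bar P_i)=1-u_\theta(P_i)$. Put $\nu=10\epsilon\le1/2$. For $\xi\in\{\pm1\}^D$, draw $i$ uniformly, then output $P_i$ with probability $(1+\nu\xi_i)/2$ and $\bar P_i$ otherwise. The expected utility of $\theta$ is
$$\frac12+\frac\nu D\sum_i\xi_i\Big(u_\theta(P_i)-\frac12\Big).$$
By robust shattering, the best parameter achieves at least $1/2+0.4\nu$.

Suppose that a learner uses $N\le D/(10\nu^2)$ instances and outputs $\hat\theta$. For two sign vectors that differ in one coordinate, the laws of the sample have Kullback–Leibler divergence at most
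$$\frac{N\nu}{D}\ln\frac{1+\nu}{1-\nu}\le\frac{3N\nu^2}{D}\le0.3.$$
By Pinsker's inequality, their total variation distance is at most $0.4$.

Now choose $\xi$ uniformly. Conditioning on all signs other than $\xi_i$ gives
$$\mathbb E\Big[\xi_i\Big(u_{\hat\theta}(P_i)-\frac12\Big)\Big]\le0.2.$$
For some $\xi$, the learner's expected utility is therefore at most $1/2+0.2\nu$. It falls short of the optimum by at least $0.2\nu=2\epsilon$. Hence more than $D/(10\nu^2)=D/(1000\epsilon^2)$ instances are needed. ∎
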